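\documentclass[11pt,a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.9cm]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{asu}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}

\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\R}{\mathbb R}
\newcommand{\HH}{\mathcal H}
\newcommand{\Sol}{\operatorname{Sol}(U,\Omega)}
\newcommand{\gph}{\operatorname{gph}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title[A sharp smoothing threshold]{A sharp smoothing threshold for second-order dynamical systems solving monotone variational inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
P.~V.~Hai and T.~N.~Hai proved that a second-order projected dynamical system with a bounded smoothing coefficient solves continuous paramonotone variational inequalities in $\R^d$. We show that the same system needs neither paramonotonicity nor finite dimension when the smoothing coefficient is allowed to grow. For coefficients that do not vary too fast, the trajectories converge weakly for every solvable monotone problem in a Hilbert space if and only if one explicit integral diverges. The operator is only assumed to be continuous and bounded on bounded sets. A second integral characterizes convergence for paramonotone problems in $\R^d$, and its sufficiency contains the theorem of Hai and Hai. Both criteria are also proved for the associated inertial algorithm, which uses one operator value and one projection per iteration.
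\end{abstract}

\maketitle

\section{Introduction}

\subsection{Variational inequality}
Let $\Omega$ be a nonempty closed convex subset of a real Hilbert space $\HH$, and let $U:\Omega\to\HH$. We consider the problem
\begin{equation}\label{VI}\tag{VI}
\text{find $x_*\in\Omega$ with $\ip{U(x_*)}{q-x_*}\ge0$ for all $q\in\Omega$,}
\end{equation}
and write $\Sol$ for its set of solutions. To handle operators that are not Lipschitz, Hai and Hai \cite{HH} introduced the system
\begin{equation}\label{DS}
\begin{cases}
p(t)=x(t)+\lambda(t)x'(t),\\[2pt]
y(t)=P_\Omega\Big(p(t)-\dfrac{\alpha_0(t)}{\max\{1,\|U(p(t))\|\}}U(p(t))\Big),\\[8pt]
x''(t)+\alpha_1(t)x'(t)=\delta(t)[y(t)-x(t)].
\end{cases}
\end{equation}
Their main theorem \cite[Theorem 3.4]{HH} gives convergence of $x(t)$ to a solution when $\HH=\R^d$ and $U$ is continuous and paramonotone. Its hypotheses include the boundedness of $\lambda$. The smoothing term $\lambda x'$, which comes from \cite{ALP}, is meant there to reduce oscillations. It does not enlarge the class of problems solved, since the theorem also holds for $\lambda=0$.

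We show that smoothing can replace paramonotonicity, and we determine how much of it is needed. To describe the result, suppose that $\alpha_1-\delta\lambda=1$; we shall reduce the general case to this one by a change of time. Put
\begin{equation}\label{I}
I_1=\int_{t_0}^\infty\frac{b}{1+\lambda b}\,dt,\qquad
I_2=\int_{t_0}^\infty\frac{\lambda b^2}{(1+\lambda b)^2}\,dt,
\end{equation}
where $b=\delta\alpha_0$. Suppose that $\delta\alpha_0^2$ and $b^2$ are integrable, as they are in \cite{HH}, and that the coefficients do not vary too fast, in the sense of \eqref{c2} and \eqref{c3} below. Theorem \ref{thmC} states the following.
\begin{itemize}
\item The trajectories converge weakly to a solution for every \emph{monotone} problem satisfying Assumption \ref{asuU}, in every \emph{Hilbert space}, if and only if $I_2=\infty$.
\item They converge to a solution for every such problem that is paramonotone and finite-dimensional if and only if $I_1=\infty$.
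\end{itemize}
The sufficiency of $I_1=\infty$ does not use \eqref{c3} and contains \cite[Theorem 3.4]{HH}. All coefficients admitted in \cite{HH} have $I_2<\infty$, and we show that all of them fail for a rotation of the plane. In contrast, $\delta=1$, $\lambda=t^s$ and $\alpha_0=t^{-(1+s)/2}$ give $I_2=\infty$ for every $s\in(0,1]$. The theorem also allows $\alpha_1(t)\to0$, a case proposed for future research in \cite{HH}. Theorem \ref{thmD} is the discrete counterpart and contains \cite[Theorem 4.3]{HH}.

\subsection{Related works}
Normalized projection steps for paramonotone problems were studied by Bello Cruz and Iusem \cite{BI} and, in first-order continuous time, by Hai \cite{Hai}; see \cite{Beh} for recent variants. Several devices are known to solve merely monotone problems without Lipschitz continuity: vanishing Tikhonov regularization \cite{Br74}, ergodic averaging \cite{Br77}, and extragradient steps with line searches or restarts \cite{IS,SZZ}. Our contribution is an exact criterion for \eqref{DS} and its discretization, which contain no Tikhonov term and no line search. The effect is also different from averaging the output: for the parameters of Proposition \ref{parD}, even the points at which $U$ is evaluated can be made to converge.

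Second-order dynamics for general monotone operators have been built on the Yosida approximation \cite{AP,MR}, which requires the resolvent. For unconstrained equations they have also been built on the derivative of the operator along the trajectory \cite{BHN}. System \eqref{DS} uses neither. In the variables $(x,p)$ it attracts $p$ to a moving average of its past. This mechanism is known from progressive regularization \cite{EC}, the golden ratio algorithm for locally Lipschitz operators \cite{Mal}, and augmented saddle flows \cite{YM}.

The pair \eqref{I} is analogous to the conditions of Br\'ezis and Lions \cite{BL} on proximal steps $c_n$: $\sum c_n=\infty$ for subdifferentials and $\sum c_n^2=\infty$ for maximal monotone operators. Their argument for the second condition uses the monotone decay of the residual, which is not available here. We use instead the distance from $(x,0)$ to the graph of the operator, and show that a corrected version of it decreases up to an integrable error.

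\subsection{Organization of the paper}
Section 2 contains the auxiliary results. Sections 3 and 4 treat continuous and discrete time, and each ends with explicit parameters. Section 5 gives the examples that prove the necessity of our conditions.

\section{Preliminaries}
The letter $C$ denotes positive constants that do not depend on time and may change from line to line. Differential inequalities hold almost everywhere.

\subsection{Monotone operators}
\begin{defn}
The operator $U$ is \emph{monotone} if $\ip{U(p)-U(q)}{p-q}\ge0$ for all $p,q\in\Omega$. It is \emph{paramonotone} if, in addition, equality forces $U(p)=U(q)$.
\end{defn}

\begin{asu}\label{asuU}
The operator $U:\Omega\to\HH$ is monotone, continuous and bounded on bounded sets, and $\Sol\ne\emptyset$.
\end{asu}

This assumption is in force throughout. In finite dimension, boundedness on bounded sets follows from continuity.

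Let $N_\Omega$ be the normal cone. The operator $A=U+N_\Omega$ is maximal monotone \cite[Theorem 3]{Roc}, and $A^{-1}(0)=\Sol$. Since $U(p)\in A(p)$,
\begin{equation}\label{mono}
\ip{U(p)}{p-q}\ge\ip{q^*}{p-q}\qquad\text{for }p\in\Omega,\ (q,q^*)\in\gph A.
\end{equation}
We use the following standard facts \cite{BC}. The graph of $A$ is sequentially closed in the weak$\times$strong topology. The resolvents $J_s=(I+sA)^{-1}$, $s>0$, are defined on all of $\HH$. The residual $R=I-J_1$ is nonexpansive, and $(u-Ru,Ru)\in\gph A$. Finally, $\|q-J_sq\|\le s\|q^*\|$ for $(q,q^*)\in\gph A$.

\begin{lem}[{see \cite[Lemma 2.2]{HH}}]\label{para}
If $U$ is paramonotone, $x_*\in\Sol$, $p\in\Omega$ and $\ip{U(p)}{p-x_*}=0$, then $p\in\Sol$.
\end{lem}

\begin{lem}\label{proj}
Let $p,q\in\Omega$, $\alpha\ge0$, $\rho=1/\max\{1,\|U(p)\|\}$ and $y=P_\Omega(p-\alpha\rho U(p))$. Then
\[
\|y-p\|\le\alpha,\qquad \ip{y-p}{p-q}+\alpha\rho\ip{U(p)}{p-q}\le\alpha^2/4 .
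\]
\end{lem}
\begin{proof}
Put $g=\alpha\rho U(p)$. Then $\|y-p\|\le\|g\|\le\alpha$. The projection inequality $\ip{y-p+g}{y-q}\le0$ gives $\ip{y-p+g}{p-q}\le-\ip{y-p+g}{y-p}\le\|g\|^2/4$.
\end{proof}

Our main tool is the function
\[
\phi(u)=\inf\{\|u-q\|^2+\|q^*\|^2:(q,q^*)\in\gph A\},\qquad u\in\HH.
\]

\begin{lem}\label{phi}
{\rm(a)} The function $\sqrt\phi$ is $1$-Lipschitz, and $\frac12\|Ru\|^2\le\phi(u)\le2\|Ru\|^2$.

{\rm(b)} Let $u,d,g\in\HH$, $s,c_1\ge0$ and $c_0\in\R$. Suppose that
\[
2\ip{d+sq^*}{u-q}\le c_0+c_1\|q^*\|\qquad\text{for all }(q,q^*)\in\gph A.
\]
Then, for every $h>0$,
\[
\phi(u+hd+hg)\le\phi(u)+h\big[c_0+(c_1+2\|g\|)\sqrt{\phi(u)}\big]+h^2(\|d\|+\|g\|)^2 .
\]
\end{lem}
\begin{proof}
(a) The number $\sqrt{\phi(u)}$ is the distance from $(u,0)$ to $\gph A$. The pair $(u-Ru,Ru)$ gives the upper bound. The lower bound follows from $\|Ru\|\le\|u-q\|+\|Rq\|\le\|u-q\|+\|q^*\|$.

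(b) Let $(q_0,q_0^*)\in\gph A$. There is $(q,q^*)\in\gph A$ with $q_0=q+hsq^*$ and $\|q^*\|\le\|q_0^*\|$: take $q=J_{hs}q_0$ if $s>0$, and the given pair if $s=0$. Expanding $\|u-q_0\|^2$ shows that $\|u-q\|^2\le\|u-q_0\|^2+2hs\ip{q^*}{u-q}$. Hence
\begin{align*}
\phi(u+hd)&\le\|u-q_0\|^2+2h\ip{d+sq^*}{u-q}+h^2\|d\|^2+\|q^*\|^2\\
&\le\|u-q_0\|^2+\|q_0^*\|^2+h(c_0+c_1\|q_0^*\|)+h^2\|d\|^2 .
\end{align*}
Along a minimizing sequence for $\phi(u)$ this yields
\[
\phi(u+hd)\le\phi(u)+h\big(c_0+c_1\sqrt{\phi(u)}\big)+h^2\|d\|^2.
\]
By (a), $\phi(u+hd+hg)\le\phi(u+hd)+2h\|g\|(\sqrt{\phi(u)}+h\|d\|)+h^2\|g\|^2$, and the claim follows.
\end{proof}

\subsection{Ordinary differential equations}
The next lemma is standard; compare \cite[Lemma 5.1]{AAS}.

\begin{lem}\label{fejer}
Let $F$ be locally absolutely continuous and bounded below on $[0,\infty)$. If $F'+Q\le e$ with $Q\ge0$ measurable and $e\in L^1$, then $F$ has a finite limit and $Q\in L^1$. The same holds for sequences, with differences and sums.
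\end{lem}

In \eqref{DS}, $\alpha_0>0$ is locally integrable on $[t_0,\infty)$, while $\alpha_1,\delta>0$ and $\lambda\ge0$ are locally absolutely continuous.

\begin{defn}
A \emph{trajectory} of \eqref{DS} is a function $x:[t_0,\infty)\to\HH$ such that $x$ and $x'$ are locally absolutely continuous, $p(t)\in\Omega$ for all $t$, and \eqref{DS} holds almost everywhere.
\end{defn}

With $k=\alpha_1-\delta\lambda$, the equation reads $x''+kx'=\delta(y-p)$. As in \cite{AC}, we associate with the friction $k$ the function
\[
\ell(t)=\int_t^\infty\exp\Big(-\int_t^r k\Big)\,dr .
\]
If $k$ lies between two positive constants, so does $\ell$. If $k\equiv1$, then $\ell\equiv1$.

\begin{prop}[Equivalent form]\label{time}
Suppose that $\ell$ is finite. Then $\tau(t)=\int_{t_0}^t dr/\ell(r)$ maps $[t_0,\infty)$ onto $[0,\infty)$. In the time $\tau$, system \eqref{DS} keeps its form, with $(k,\delta,\lambda,\alpha_0)$ replaced by $(1,\ell^2\delta,\lambda/\ell,\alpha_0)$.
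\end{prop}
\begin{proof}
The function $Z(t)=\int_t^\infty\exp(-\int_{t_0}^rk)\,dr$ tends to $0$, and $1/\ell=-Z'/Z$. Thus $\tau(t)\to\infty$. Let a dot denote $d/d\tau$. Since $\ell'=k\ell-1$, we have $\dot x=\ell x'$ and $\ddot x+\dot x=\ell^2(x''+kx')$.
\end{proof}

\begin{prop}[Existence and feasibility]\label{exist}
Suppose that $\lambda>0$ and $\lambda'+1\le k\lambda$. Suppose also that $\dim\HH<\infty$ or that $U$ is Lipschitz on bounded sets. Then, for all initial values $x(t_0),p(t_0)\in\Omega$, system \eqref{DS} has a trajectory that stays in $\Omega$.
\end{prop}
\begin{proof}
Put $\kappa=k-(1+\lambda')/\lambda\ge0$. The system is equivalent to
\[
x'=(p-x)/\lambda,\qquad p'=\kappa(x-p)+\lambda\delta(y-p).
\]
For arbitrary $p\in\HH$, define $y$ with $P_\Omega p$ in place of $p$. Then $y\in\Omega$ and $\|y-P_\Omega p\|\le\alpha_0$, so the right-hand side grows linearly with locally integrable coefficients. The Carath\'eodory theorem, or the Picard--Lindel\"of theorem, gives a global solution. The function $\Delta=\operatorname{dist}(\cdot,\Omega)^2$ is convex and continuously differentiable, and $\Delta(y)=0$. The gradient inequality gives
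\[
(\Delta(x)+\Delta(p))'\le\Delta(p)/\lambda+\kappa\Delta(x).
\]
By Gronwall's lemma, $\Delta(x)=\Delta(p)=0$.
\end{proof}

\subsection{Difference equation}
The algorithm of \cite{HH} is
\begin{equation}\label{HHalg}
z(n+1)=z(n)+[1-\beta_1(n)]z^\nabla(n)+\xi(n)[w_n-z(n)],\qquad n\ge1,
\end{equation}
where $z^\nabla(n)=z(n)-z(n-1)$, $p_n=z(n)+\eta(n)z^\nabla(n)$ and
\[
w_n=P_\Omega\Big(p_n-\frac{\beta_0(n)}{\max\{1,\|U(p_n)\|\}}U(p_n)\Big).
\]
We take $\beta_0,\xi\ge0$ and $\eta\ge-1$, and put $k_n=\beta_1(n)-\xi(n)\eta(n)$.

\begin{prop}[Equivalent form]\label{equivD}
Let $h_n>0$ satisfy $h_n(1-k_n)=h_{n+1}(1-h_n)$. Put
\[
x_n=z(n-1),\quad v_n=\frac{z^\nabla(n)}{h_n},\quad\lambda_n=h_n(1+\eta(n)),\quad\delta_n=\frac{\xi(n)}{h_nh_{n+1}} .
\]
Then \eqref{HHalg} is equivalent to
\begin{equation}\label{DE}
p_n=x_n+\lambda_nv_n,\quad x_{n+1}=x_n+h_nv_n,\quad v_{n+1}=(1-h_n)v_n+h_n\delta_n(w_n-p_n).
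\end{equation}
Every scheme \eqref{DE} with $h_n>0$ and $\lambda_n,\delta_n\ge0$ arises in this way.
\end{prop}
\begin{proof}
Equation \eqref{HHalg} says that $z^\nabla(n+1)=(1-k_n)z^\nabla(n)+\xi(n)(w_n-p_n)$. Divide by $h_{n+1}$. Conversely, the stated relations determine $\eta$, $\xi$ and $\beta_1$ from $h$, $\lambda$ and $\delta$.
\end{proof}

A \emph{trajectory} of \eqref{DE} is a solution with $p_n\in\Omega$ for all $n$.

\begin{prop}[Feasibility]\label{feasD}
Suppose that, for all $n$,
\[
h_n\le\lambda_n,\qquad \mu_n:=h_n\delta_n\lambda_{n+1}\ \le\ \gamma_n:=\frac{h_n+(1-h_n)\lambda_{n+1}}{\lambda_n}\ \le\ 1 .
\]
If $x_1,p_1\in\Omega$, then $x_n,p_n\in\Omega$ for all $n$.
\end{prop}
\begin{proof}
Both updates are convex combinations:
\[
x_{n+1}=x_n+\frac{h_n}{\lambda_n}(p_n-x_n),\qquad
p_{n+1}=(1-\gamma_n)x_n+(\gamma_n-\mu_n)p_n+\mu_nw_n .\qedhere
\]
\end{proof}

\section{Convergence analysis in continuous time}
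From now on $b=\ell\delta\alpha_0$, and $I_1,I_2$ are given by \eqref{I} with this $b$.

\begin{asu}\label{asuC}
The function $\ell$ is finite, and there is $\Lambda\ge1$ such that
\begin{gather}
\label{c1}\int_{t_0}^\infty\ell\,(\delta\alpha_0^2+b^2)\,dt<\infty,\\
\label{c2}\lambda'\le k\lambda\quad\text{almost everywhere on }\{\lambda>\Lambda\ell\}.
\end{gather}
\end{asu}

Put $L=\max\{\lambda,\Lambda\ell\}$ and $\eps=Lb$. Some statements also require that
\begin{equation}\label{c3}
\eps\text{ is locally absolutely continuous and }\ell|\eps'|\le K\eps\text{ for some constant }K.
\end{equation}

\begin{rem}\label{remC}
Among other conditions, \cite[Assumption 3.1]{HH} requires that $k$ be nonincreasing, that $2k\ge C_1+C_2\delta$ with $C_1,C_2>0$, that $\lambda$ be bounded, and that $\int\delta\alpha_0^2<\infty=\int\delta\alpha_0$. Then $k$ and $\ell$ lie between positive constants and $\delta$ is bounded. So \eqref{c1} holds, and \eqref{c2} is void for large $\Lambda$. Moreover,
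\[
I_1\ge\int(b-\lambda b^2)=\infty,\qquad I_2\le\int\lambda b^2<\infty.
\]
Thus parts (i) and (ii) of Theorem \ref{thmC} contain \cite[Theorem 3.4]{HH}.
\end{rem}

The change of time in Proposition \ref{time} replaces $b$, $L$, $dt$ by $\ell b$, $L/\ell$, $dt/\ell$. It preserves $\eps$, $I_1$, $I_2$, \eqref{c1} and \eqref{c3}. It also preserves \eqref{c2}, because $\ell(\lambda/\ell)'-\lambda/\ell=\lambda'-k\lambda$. Therefore, \emph{in Lemma \ref{basicC} and in the proof of Theorem \ref{thmC} we take $k\equiv\ell\equiv1$ and $t_0=0$.} We write
\[
v=x',\quad f=\delta(y-p),\quad\rho=\frac1{\max\{1,\|U(p)\|\}},\quad W=L\|v\|^2,
\]
so that $v'=f-v$ and $\|f\|\le b$. We use the weights
\begin{equation}\label{weights}
\chi=\frac1{1+\eps},\qquad\psi=\frac{\eps}{(1+\eps)^2},\qquad\sigma=\chi b,\qquad\Theta=\psi b=L\sigma^2 .
\end{equation}
They satisfy
\begin{equation}\label{wineq}
\psi\le1-\chi=L\sigma,\qquad\Theta\le\sigma\le1/L\le1,\qquad L\sigma\|v\|=\sqrt{\Theta W}.
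\end{equation}
The integrands of $I_1$ and $I_2$ equal $\sigma$ and $\Theta$ where $\lambda\ge\Lambda$. Elsewhere they differ from $\sigma$ and $\Theta$ by at most $\Lambda b^2$. Hence
\begin{equation}\label{equivI}
I_1=\infty\iff\sigma\notin L^1,\qquad I_2=\infty\iff\Theta\notin L^1 .
\end{equation}
Both $\log\psi$ and $\log(1-\chi)$ are $1$-Lipschitz functions of $\log\eps$. So \eqref{c3} implies
\begin{equation}\label{wder}
|\psi'|\le K\psi,\qquad|\chi'|\le K(1-\chi).
\end{equation}

\begin{lem}\label{basicC}
Under Assumption \ref{asuC}, every trajectory satisfies $v\to0$ and $e:=\delta\alpha_0^2+b^2+\|v\|^2\in L^1$. Moreover, at almost every time,
\begin{equation}\label{M}
2\ip f{x-q}+W'+W+2b\rho\ip{U(p)}{p-q}\le\Lambda e\qquad\text{for all }q\in\Omega.
\end{equation}
\end{lem}
\begin{proof}
We have $(\|v\|^2)'+\|v\|^2\le b^2$. By Lemma \ref{fejer}, $\|v\|^2$ is integrable and has a limit, which must be $0$. Condition \eqref{c2} gives $L'\le L$, so $W'+W\le2L\ip fv$. Since $x=p-\lambda v$,
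\[
2\ip f{x-q}+W'+W\le2\ip f{p-q}+2(L-\lambda)\ip fv .
\]
Now use Lemma \ref{proj} and $0\le L-\lambda\le\Lambda$.
\end{proof}

\subsection{Theoretical analysis}

\begin{thm}\label{thmC}
Let Assumptions \ref{asuU} and \ref{asuC} hold, and let $x$ be a trajectory of \eqref{DS}.
\begin{enumerate}
\item[(i)] The trajectory is bounded, $\ell x'\to0$ and $\int(\ell+\lambda)\|x'\|^2dt<\infty$. If $k$ lies between two positive constants, then also $x'\to0$ and $\|x''\|\in L^2$.
\item[(ii)] If $I_1=\infty$, $U$ is paramonotone and $\dim\HH<\infty$, then $x(t)$ converges to a point of $\Sol$.
\item[(iii)] If $I_2=\infty$ and \eqref{c3} holds, then $\|Rx(t)\|\to0$ and $x(t)$ converges weakly to a point of $\Sol$.
\item[(iv)] Under \eqref{c3}, both divergence conditions are necessary. Let $\Omega=\HH=\R^2$. If $I_1<\infty$ and $U$ is the identity, or if $I_2<\infty$ and $U$ is the rotation through $\pi/2$, then some trajectory eventually stays at a positive distance from $\Sol=\{0\}$.
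\end{enumerate}
\end{thm}

\begin{proof}
Part (iv) is proved in Section \ref{secEx}.

{\bf Step 1: Proof of (i).}
For $x_*\in\Sol$ put
\[
E_{x_*}=\|x+v-x_*\|^2+W,\qquad\Gamma=\ip{U(p)}{p-x_*}.
\]
By \eqref{mono}, $\Gamma\ge0$. Since $(x+v)'=f$ and $2\ip fv\le e$, inequality \eqref{M} gives
\begin{equation}\label{energy}
E_{x_*}'+W+2b\rho\Gamma\le(\Lambda+1)e .
\end{equation}
By Lemma \ref{fejer}, $E_{x_*}$ has a limit and $W,\,b\rho\Gamma\in L^1$. In particular, $x$ and $W$ are bounded. In the original time, $v\to0$ and $W\in L^1$ mean that $\ell x'\to0$ and $\int L\|x'\|^2dt<\infty$. The last assertion of (i) follows from $\|x''\|\le k\|x'\|+b/\ell$ in the original time.

We have not shown that $p$ is bounded, so $\rho$ requires some care. Let $B=\{t:L\|v\|>1\}$. On $B$ we have $\Theta\le\sigma\le1/L\le W$. Outside $B$ we have $\|p-x\|\le1$, and therefore $\rho\ge\rho_0$ for a constant $\rho_0\in(0,1]$. Consequently
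\begin{equation}\label{far}
\int_B\sigma<\infty,\qquad\rho_0\Theta\le\rho\Theta+W .
\end{equation}

{\bf Step 2: Proof of (ii).}
By \eqref{equivI} and \eqref{far}, $\sigma$ is not integrable on the complement of $B$. On that set,
\[
\sigma\,(\Gamma+L^2\|v\|^2)\le b\rho\Gamma/\rho_0+W\in L^1 .
\]
Hence there are $t_j\to\infty$ along which $\Gamma\to0$ and $L\|v\|\to0$. After passing to a subsequence, $x(t_j)$ and $p(t_j)$ converge to the same point $\bar x\in\Omega$, and $\ip{U(\bar x)}{\bar x-x_*}=0$. Lemma \ref{para} gives $\bar x\in\Sol$. Since $W\le L^2\|v\|^2$, we have $E_{\bar x}(t_j)\to0$. The limit of $E_{\bar x}$ exists, so it is $0$, and $x(t)\to\bar x$.

{\bf Step 3: Under \eqref{c3}, $\Theta\|Rx\|^2\in L^1$.}
Put $r=Rx$. This function is bounded and locally absolutely continuous, with $\|r'\|\le\|v\|$. Take $q=x-r$. Then $(q,r)\in\gph A$, and \eqref{mono} gives
\begin{equation}\label{test}
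2\ip{U(p)}{p-q}\ge2\ip r{r+\lambda v}\ge\|r\|^2-LW .
\end{equation}
Multiply \eqref{M} by $\psi$ and use $\Theta L\le1$. We obtain
\begin{equation}\label{res1}
\psi\big(W'+2\ip fr\big)+\rho\Theta\|r\|^2\le\Lambda e+W .
\end{equation}
The function $G=W+2\ip vr$ is bounded, and
\[
G'=W'+2\ip fr-2\ip vr+2\ip v{r'} .
\]
Thus \eqref{res1}, \eqref{wder} and \eqref{wineq} give
\[
(\psi G)'+\rho\Theta\|r\|^2\le C(e+W)+C\psi\|v\|\,\|r\|\le C(e+W)+C\sqrt{\Theta W}\,\|r\| .
\]
By \eqref{far}, the boundedness of $r$ and Young's inequality,
\[
(\psi G)'+\tfrac12\rho_0\Theta\|r\|^2\le C(e+W).
\]
Lemma \ref{fejer} proves the claim.

{\bf Step 4: Under the hypotheses of (iii), $Rx\to0$.}
Put $u=x+\chi v$. By \eqref{wineq} and \eqref{wder},
\begin{equation}\label{u}
u'=\chi f+g,\qquad g=(1-\chi+\chi')v,\qquad\|g\|\le(1+K)\sqrt{\Theta W}.
\end{equation}
Let $(q,q^*)\in\gph A$. Multiplying \eqref{M} by $\chi$ and using \eqref{mono}, we get
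\[
2\ip{\chi f}{x-q}+2\rho\sigma\ip{q^*}{p-q}\le\Lambda e-\chi W' .
\]
Now $2\ip{\chi f}{u-x}\le e$ and $\|u-p\|=|\chi-\lambda|\,\|v\|\le L\|v\|$. Therefore
\begin{equation}\label{hyp}
2\ip{\chi f+\rho\sigma q^*}{u-q}\le(\Lambda+1)e-\chi W'+2\sqrt{\Theta W}\,\|q^*\| ,
\end{equation}
outside a null set that does not depend on $(q,q^*)$.

The function $\phi(u)$ is locally absolutely continuous by Lemma \ref{phi}(a). At almost every $t$ we have $\phi(u(t+h))=\phi(u(t)+hu'(t))+o(h)$. Apply Lemma \ref{phi}(b) with $d=\chi f$ and $s=\rho\sigma$, and let $h\downarrow0$. This gives
\[
(\phi(u))'\le Ce-\chi W'+C\sqrt{\Theta W\phi(u)} .
\]
Since $|\chi'|\le K$, the nonnegative function $\Phi=\phi(u)+\chi W$ satisfies
\begin{equation}\label{Phi}
\Phi'\le C(e+W+\Theta\Phi).
\end{equation}
By Lemma \ref{phi}(a), $\Phi\le C(\|r\|^2+W)$. As $\Theta\le1$, Step 3 shows that $\Theta\Phi\in L^1$. By \eqref{Phi} and Lemma \ref{fejer}, $\Phi$ has a limit. This limit is $0$, because $\Theta\Phi\in L^1$ and $\Theta\notin L^1$. Finally, $\|Rx\|\le\sqrt{2\phi(u)}+\|v\|\to0$.

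{\bf Step 5: Weak convergence.}
Since $(x-r,r)\in\gph A$ and $r\to0$, every weak sequential cluster point of $x$ is a solution. We finish with Opial's argument. Let $\bar x$ and $\hat x$ be two such points. The difference $E_{\bar x}-E_{\hat x}$ converges and $v\to0$, so $\ip{x(t)}{\bar x-\hat x}$ converges. Hence $\ip{\bar x}{\bar x-\hat x}=\ip{\hat x}{\bar x-\hat x}$, that is, $\bar x=\hat x$. As $x$ is bounded, (iii) follows.
\end{proof}

\subsection{Parameter choices}

\begin{prop}\label{parC}
Let $0\le\nu<\min\{s,1\}$, $m\ge2\nu$ and $m+2a>1+\nu$. Put
\[
\alpha_0=t^{-a},\qquad\delta=t^{-m},\qquad\lambda=t^s,\qquad\alpha_1=t^{-\nu}+\frac\nu t+t^{s-m}.
\]
For large $t_0$, these coefficients satisfy Assumption \ref{asuC}, condition \eqref{c3} and the inequality $\lambda'+1\le k\lambda$ of Proposition \ref{exist}. The trajectories converge weakly to a solution for every problem satisfying Assumption \ref{asuU} if and only if
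\[
2(m+a-\nu)-1\le s\le1 .
\]
\end{prop}
\begin{proof}
Here $k=t^{-\nu}+\nu/t$, and integration gives $\ell=t^\nu$ and $b=t^{\nu-m-a}$. Condition \eqref{c1} follows from $m+2a>1+\nu$ and $m\ge2\nu$. Since $\nu<\min\{s,1\}$, we have $\lambda'+1\le k\lambda$ for large $t$. With $\Lambda=1$ we get $L=\lambda$, so $\eps$ is a power of $t$ and \eqref{c3} holds. The integrand of $I_2$ is comparable to $\min\{t^{s-2(m+a-\nu)},t^{-s}\}$. Apply Theorem \ref{thmC}(iii) and (iv).
\end{proof}

For example, $(\nu,m,a,s)=(\frac14,\frac34,\frac13,\frac23)$ gives convergence for all monotone problems with a damping coefficient $\alpha_1(t)$ that tends to $0$.

\section{Convergence analysis in discrete time}
For the scheme \eqref{DE} put $b_n=\delta_n\beta_0(n)$ and
\[
S_1=\sum_n\frac{h_nb_n}{1+\lambda_nb_n},\qquad S_2=\sum_n\frac{h_n\lambda_nb_n^2}{(1+\lambda_nb_n)^2}.
\]

\begin{asu}\label{asuD}
There are $\theta\in(0,1]$ and $\Lambda\ge1$ such that, with $L_n=\max\{\lambda_n,\Lambda\}$,
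\begin{gather}
\label{d1}(1+\theta)h_n\le2,\qquad\sum_n h_n=\infty,\qquad L_{n+1}\le(1+\theta h_n)L_n,\\
\label{d2}\sum_nh_n\big(\delta_n\beta_0(n)^2+b_n^2+h_nL_nb_n^2\big)<\infty .
\end{gather}
\end{asu}

The counterpart of \eqref{c3} is
\begin{equation}\label{d3}
\eps_n:=L_nb_n>0\quad\text{and}\quad|\log(\eps_{n+1}/\eps_n)|\le Kh_n\quad\text{for some constant }K.
\end{equation}

\begin{rem}
Under \cite[Assumption 4.1]{HH} we have $-1\le\eta\le0$, $\beta_1\ge1$, $\xi\le1$ and $\sum\xi\beta_0^2<\infty=\sum\xi\beta_0$, and $k_n\ge1$ is nonincreasing. By the Cauchy--Schwarz inequality and \cite[(4.4)]{HH},
\[
(k_n-1)^2\le(\beta_1-1+\xi)(\beta_1-1+\xi\eta^2)\le1-Q_2
\]
for a constant $Q_2\in(0,1)$. Define $h_n$ by the alternating series
\[
1/h_n=1+(1-k_n)+(1-k_n)(1-k_{n+1})+\cdots .
\]
Then $h_n$ is positive, satisfies the relation of Proposition \ref{equivD}, and tends to $\lim k_n\in[1,2)$. Also $0\le\lambda_n\le h_n$, and $\delta_n$ is comparable to $\xi(n)$. So Assumption \ref{asuD} holds from some index on with $\Lambda=2$, and $S_1=\infty$. Thus Theorem \ref{thmD}(ii) contains \cite[Theorem 4.3]{HH}.
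\end{rem}

We omit the index $n$ and write $F^+=F_{n+1}$ and $DF=(F^+-F)/h$. Put $f=\delta(w-p)$, so that $Dx=v$, $Dv=f-v$ and $\|f\|\le b$. Define $\rho$, $W$ and the weights \eqref{weights} as before, and set
\[
e=\delta\beta_0^2+b^2+hLb^2+\|v\|^2,\qquad V=W+e .
\]
Relations \eqref{wineq} still hold. As in \eqref{equivI}, $S_1=\infty$ is equivalent to $\sum h\sigma=\infty$, and $S_2=\infty$ is equivalent to $\sum h\Theta=\infty$. Since $h\le2$, condition \eqref{d3} gives
\begin{equation}\label{wderD}
|D\psi|\le C\psi,\qquad|D\chi|\le C(1-\chi).
\end{equation}

\begin{lem}\label{basicD}
Under Assumption \ref{asuD}, every trajectory satisfies $v_n\to0$, $\sum he<\infty$ and
\begin{gather}
\label{plus}L\|v^+\|^2+W^+\le CV,\\
\label{MD}2\ip f{x-q}+DW+\tfrac\theta2W+2b\rho\ip{U(p)}{p-q}\le Ce\qquad\text{for all }q\in\Omega.
\end{gather}
The constants depend only on $\theta$ and $\Lambda$.
\end{lem}
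\begin{proof}
By \eqref{d1}, $|1-h|\le1-\theta h$. Hence $\|v^+\|\le(1-\theta h)\|v\|+hb$. Together with $L^+\le2L$, this proves \eqref{plus}. By convexity it also gives
\[
\|v^+\|^2\le(1-\theta h)\|v\|^2+hb^2/\theta.
\]
By Lemma \ref{fejer}, $\sum h\|v\|^2<\infty$ and $\|v_n\|$ converges. The limit is $0$ because $\sum h=\infty$.

Next, $(1+\theta h)(1-h)^2\le1-\theta h$ and $|(1+\theta h)(1-h)-1|\le2h$. Therefore
\begin{align*}
W^+&\le(1+\theta h)L\big[(1-h)^2\|v\|^2+2h(1-h)\ip fv+h^2b^2\big]\\
&\le(1-\theta h)W+2hL\ip fv+4h^2Lb\|v\|+2h^2Lb^2 .
\end{align*}
Since $4hLb\|v\|\le\frac\theta2W+\frac8\theta h^2Lb^2$, we obtain
\[
DW+\tfrac\theta2W\le2L\ip fv+ChLb^2.
\]
Now \eqref{MD} follows from $x=p-\lambda v$, Lemma \ref{proj} and $0\le L-\lambda\le\Lambda$.
\end{proof}

\subsection{Theoretical analysis}

\begin{thm}\label{thmD}
Let Assumptions \ref{asuU} and \ref{asuD} hold, and consider a trajectory of \eqref{DE}.
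\begin{enumerate}
\item[(i)] The sequence $x_n$ is bounded, $v_n\to0$ and $\sum h_nL_n\|v_n\|^2<\infty$.
\item[(ii)] If $S_1=\infty$, $U$ is paramonotone and $\dim\HH<\infty$, then $x_n$ converges to a point of $\Sol$.
\item[(iii)] If $S_2=\infty$ and \eqref{d3} holds, then $\|Rx_n\|\to0$ and $x_n$ converges weakly to a point of $\Sol$.
\item[(iv)] Under \eqref{d3}, both divergence conditions are necessary: the statement of Theorem \ref{thmC}(iv) holds for \eqref{DE}, with $S_1,S_2$ in place of $I_1,I_2$.
\end{enumerate}
\end{thm}

\begin{proof}
We define $E_{x_*}$, $\Gamma$, $B$, $r$, $G$, $u$ and $\Phi$ as in the proof of Theorem \ref{thmC}. Part (iv) is again deferred to Section \ref{secEx}.

{\bf Step 1: Proof of (i) and (ii).}
We have $D\|x+v-x_*\|^2=2\ip f{x+v-x_*}+h\|f\|^2$. So \eqref{MD} gives
\begin{equation}\label{energyD}
DE_{x_*}+\tfrac\theta2W+2b\rho\Gamma\le Ce .
\end{equation}
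Thus $E_{x_*}$ converges, $x$ and $W$ are bounded, and $\sum h(V+b\rho\Gamma)<\infty$. This proves (i).

As before, $\Theta\le\sigma\le W$ on $B$, and $\rho\ge\rho_0$ outside $B$. If $S_1=\infty$, then
\[
\sum_{n\notin B}h\sigma=\infty,\qquad\sum_{n\notin B}h\sigma(\Gamma+L^2\|v\|^2)<\infty .
\]
So $\Gamma\to0$ and $L\|v\|\to0$ along a subsequence. Under the hypotheses of (ii), $x_n$ and $p_n$ converge along a further subsequence to a point $\bar x$, which is a solution by Lemma \ref{para}. Then $\lim E_{\bar x}=0$, and (ii) follows.

{\bf Step 2: Under \eqref{d3}, $\sum h\Theta\|r\|^2<\infty$.}
Take $q=x-r$ in \eqref{MD}, multiply by $\psi$ and use \eqref{test}. This gives
\[
\psi\big(DW+2\ip fr\big)+\rho\Theta\|r\|^2\le CV .
\]
The product rule for differences yields
\[
D(\psi G)=\psi\big(DW+2\ip{f-v}r+2\ip{v^+}{Dr}\big)+(D\psi)G^+ .
\]
Here $\|Dr\|\le\|v\|$, and so $|G^+|\le CV+2\|v^+\|\,\|r\|$ by \eqref{plus}. By \eqref{wineq} and \eqref{plus},
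\begin{equation}\label{vv}
(1-\chi)(\|v\|+\|v^+\|)\le C\sqrt{\Theta V}.
\end{equation}
Using \eqref{wderD} and $\psi\le1-\chi$, we find
\[
D(\psi G)+\rho\Theta\|r\|^2\le CV+C\sqrt{\Theta V}\,\|r\| .
\]
Since $\rho_0\Theta\le\rho\Theta+W$ and $r$ is bounded, Young's inequality gives $D(\psi G)+\frac12\rho_0\Theta\|r\|^2\le CV$. The sequence $\psi G$ is bounded, so Lemma \ref{fejer} applies.

{\bf Step 3: Proof of (iii).}
By \eqref{wderD} and \eqref{vv},
\begin{equation}\label{uD}
Du=\chi f+g,\qquad g=(1-\chi)v+(D\chi)v^+,\qquad\|g\|\le C\sqrt{\Theta V}.
\end{equation}
The derivation of \eqref{hyp}, starting from \eqref{MD}, gives
\[
2\ip{\chi f+\rho\sigma q^*}{u-q}\le Ce-\chi DW+2\sqrt{\Theta W}\,\|q^*\|
\qquad\text{for all }(q,q^*)\in\gph A.
\]
Lemma \ref{phi}(b) with $h=h_n$ now yields
\[
D(\phi(u))\le Ce-\chi DW+C\sqrt{\Theta V\phi(u)}+h(b+\|g\|)^2 .
\]
The last term is at most $CV$. Also $D(\chi W)=\chi DW+(D\chi)W^+\le\chi DW+CV$. Hence
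\[
D\Phi\le C(V+\Theta\Phi).
\]
By Step 2 and $\Phi\le C(\|r\|^2+W)$, we have $\sum h\Theta\Phi<\infty$. Thus $\Phi$ converges, and its limit is $0$ because $\sum h\Theta=\infty$. So $r_n\to0$, and all weak cluster points of $x_n$ are solutions. Since $E_{x_*}$ converges for each solution $x_*$, Step 5 of the proof of Theorem \ref{thmC} shows that there is only one such point.
\end{proof}

\begin{rem}
In (i) and (iii), continuity serves only to make $A$ maximal monotone. These parts therefore hold, with the same proof, for a set-valued $U$ that has nonempty values on $\Omega$ and is bounded on bounded subsets of $\Omega$, provided that $U+N_\Omega$ is maximal monotone and has a zero. Any element of $U(p_n)$ may be used at step $n$.
\end{rem}

\subsection{Parameter choices}

\begin{prop}\label{parD}
Let $0<s<1$ and $s+2a>1$. Choose $\omega$ with $\omega^s\ge2$ and $s\omega^{s-1}\le\frac14$, and put
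\[
\lambda_n=(n+\omega)^s,\qquad h_n=\frac1{2\lambda_{n+1}},\qquad\delta_n=1,\qquad\beta_0(n)=(n+\omega)^{-a}.
\]
Then all $x_1,p_1\in\Omega$ generate a trajectory of \eqref{DE} in $\Omega$. The sequence $x_n$ converges weakly to a solution, for all such initial points and every problem satisfying Assumption \ref{asuU}, if and only if $\max\{s,a\}\le\frac12$. If $s<a\le\frac12$, then $p_n$ converges weakly to the same solution.
\end{prop}
\begin{proof}
We have $\lambda_n\ge2$, $h_n\le\frac14$ and $0\le\lambda_{n+1}-\lambda_n\le\frac14\le h_n\lambda_n$. In Proposition \ref{feasD}, $\mu_n=\frac12$ and $\gamma_n=(h_n+\lambda_{n+1}-\frac12)/\lambda_n\in[\frac34,1]$, so the iterates are feasible. Condition \eqref{d1} holds with $\theta=\Lambda=1$. Condition \eqref{d2} follows from $s+2a>1$, and \eqref{d3} follows from $s<1$. The terms of $S_2$ are comparable to $\min\{n^{-2a},n^{-2s}\}$. Theorem \ref{thmD} now gives the equivalence.

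Finally, $d_n=\|p_n-x_n\|=\lambda_n\|v_n\|$ satisfies
\[
d_{n+1}\le\frac{\lambda_{n+1}-\frac12}{\lambda_n}\,d_n+\frac{\beta_0(n)}2
\le\Big(1-\frac1{4\lambda_n}\Big)d_n+\frac1{4\lambda_n}\cdot2\lambda_n\beta_0(n).
\]
Since $\sum1/\lambda_n=\infty$, we get $\limsup d_n\le\limsup2\lambda_n\beta_0(n)$, which is $0$ when $s<a$.
\end{proof}

\section{Examples of nonconvergence}\label{secEx}
Let $\Omega=\HH=\R^2$, and let $U$ be the identity or the rotation through $\pi/2$. The first operator is paramonotone, the second is monotone, and in both cases $\Sol=\{0\}$. Here $f=-b\rho U(p)$. The map $p\mapsto\rho U(p)$ is Lipschitz, so all initial values generate trajectories.

\begin{proof}[Proof of Theorem \ref{thmC}(iv)]
Normalize $k\equiv1$ and $t_0=0$. Start from $v(0)=0$ and $\|x(0)\|=M\ge1$. In this proof the constants do not depend on $M$. Integrating $(\|v\|^2)'+\|v\|^2\le b^2$ and \eqref{energy}, we get
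\begin{equation}\label{unif}
\|v\|\le C,\qquad\int e\le C,\qquad\|x\|+\|u\|\le CM,\qquad\int W\le CM^2,
\end{equation}
where $u=x+\chi v$. In particular, $\|u(T)\|\ge M-C(T+1)$ for every $T\ge0$.

Let $U$ be the identity and $I_1<\infty$. Then $\sigma$ and $\Theta$ are integrable, and \eqref{u} gives
\begin{equation}\label{ex1}
2\ip{\chi f+g}u\ge-CM\big(\sigma+\sqrt{\Theta W}\big).
\end{equation}

Let $U$ be the rotation and $I_2<\infty$. Then $\Theta$ is integrable. Skew symmetry gives $\ip fp=0$ and $\ip fv=-b\rho\ip{Ux}v$. Since $u-p=(\chi-\lambda)v$,
\[
|\ip{\chi f}u|=\chi|\chi-\lambda|\,|\ip fv|\le L\sigma\|x\|\,\|v\| .
\]
Together with \eqref{u}, this yields
\begin{equation}\label{ex2}
2\ip{\chi f+g}u\ge-CM\sqrt{\Theta W}.
\end{equation}

The left side of \eqref{ex1} and \eqref{ex2} is $(\|u\|^2)'$. In both cases, \eqref{unif} and the Cauchy--Schwarz inequality give
\[
\|u(t)\|^2\ge\|u(T)\|^2-M^2\zeta(T)\qquad(t\ge T),
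\]
where $\zeta$ does not depend on $M$ and $\zeta(T)\to0$ as $T\to\infty$. Choose $T$ with $\zeta(T)\le\frac18$, and then $M$ so large that $\|u(T)\|\ge M/2$. Since $v\to0$, we conclude that $\liminf\|x(t)\|^2\ge M^2/8$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thmD}(iv)]
Start from $v_1=0$ and $\|x_1\|=M\ge1$. The proof of Lemma \ref{basicD} and \eqref{energyD} give $\|v\|\le C$, $\|x\|+\|u\|\le CM$ and $\sum hV\le CM^2$, with $C$ independent of $M$. Hence $\|u_N\|\ge M-CN$. By \eqref{uD}, inequalities \eqref{ex1} and \eqref{ex2} hold with $V$ in place of $W$. Moreover,
\[
D\|u\|^2=2\ip{Du}u+h\|Du\|^2\ge2\ip{\chi f+g}u .
\]
Summation gives $\|u_n\|^2\ge\|u_N\|^2-M^2\zeta_N$ for $n\ge N$, where $\zeta_N\to0$ and $\zeta_N$ does not depend on $M$. Choose first $N$ and then $M$, as above.
\end{proof}

\begin{rem}
If $\lambda/\ell$ is bounded, the rotation is a counterexample even without \eqref{c3}. Indeed, after normalization,
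\[
(\|x+v\|^2)'=2(1-\lambda)\ip fv\ge-Ce.
\]
As $\int e\le C$ independently of $M$, we get $\liminf\|x(t)\|^2\ge M^2-C$. By Remark \ref{remC}, no choice of coefficients allowed in \cite[Theorem 3.4]{HH} solves all monotone problems.
\end{rem}

\section{Conclusion}
With a growing smoothing coefficient, the system and the algorithm of Hai and Hai solve monotone, non-Lipschitz variational inequalities in Hilbert spaces. Under our assumptions on the coefficients, this happens exactly when $I_2$, respectively $S_2$, diverges. We have not obtained convergence rates. In infinite dimension we proved the existence of continuous trajectories only for operators that are Lipschitz on bounded sets; the algorithm has no such restriction. We do not know whether $I_1=\infty$ suffices for weak convergence when $U$ is paramonotone and $\dim\HH=\infty$.

\end{document}
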